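# Sample Splitting for Time Series Without Stability or a Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference after model selection when a time series is cut into two adjacent halves. If the class of models is rich, the selected estimator can be biased by any number of standard errors, even for a 1-dependent Gaussian series. We ask whether the usual block-based confidence sets fail along with it, and give an exact answer under $\beta$-mixing or $\tau$-dependence, for any number of models and any selection rule.

The block bootstrap ellipsoid in dimension $d$ keeps its coverage if and only if its critical value is at least $d+2$. For Hotelling's ellipsoid built from $q$ blocks, the threshold is $q(d+2)/(q-d+2)$. In particular, 95% intervals and ellipsoids are always valid. For simultaneous bands, Rademacher multipliers are valid and no others are, and we find the exact worst case for Gaussian multipliers. Under polynomial mixing and with long enough blocks, the guarantees hold almost surely given the selection half. The main tool is a sharp inequality for Hotelling's statistic when one observation has an arbitrary mean.

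## 1 Introduction

Sample splitting lets an analyst choose a target on one half of the data and estimate it on the other. For independent data the choice may be made in any way at all [19]. For time series, Lunde [16] showed that adjacent halves can be treated as independent in the limit under two restrictions. The choice must effectively be among finitely many models, and each estimator must be *deletion stable*, that is, insensitive to the observations next to the cut. Confidence intervals are then built with a Gaussian block multiplier bootstrap. An example in [16] shows that the conditional law of the estimator can be wrong without stability, and the remedy offered is a buffer between the halves.

In this paper we ask: **when the law of the estimator is wrong, is the confidence set wrong too?**

It need not be, because the first block enters the standard error as well as the estimate. We show that selection can only add a vector $c$ to the first block sum. We call $c$ the *leak*. It can take any value, and it turns the limit of a squared studentized mean into $(\zeta+c)^2/(1+c^2)$, with $\zeta$ standard normal. Validity thus becomes a Gaussian comparison problem, whose answer depends on the confidence level and on the multiplier.

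### 1.1 Problem Setup

Let $Y_1,\dots,Y_{2n}$ be a row of a triangular array in $\mathbb R^{p_n}$, with $p_n$ arbitrary, and let $\mathcal F_k=\sigma(Y_1^k)$. Let $\mathcal M_n$ be any measurable space of models, and let $\hat m$ be any $\mathcal F_n$-measurable element of it. Each model has a target $\theta_m\in\mathbb R^d$, with $d$ fixed, and an estimator
$$\hat\theta_m=\frac1n\sum_{i=1}^nV_i^{(m)},\qquad V_i^{(m)}=f_{m,i}(Y_{n+i}).$$
These objects may depend on $n$ and are jointly measurable. Regression is treated in Section 2.5.

Given a block length $b\to\infty$, put $q=\lfloor n/b\rfloor$. Cut $\{1,\dots,n\}$ into consecutive blocks $\mathcal K_1,\dots,\mathcal K_q$, all of length $b$ except that the first also takes the remainder. Define
$$D_l=\frac1{\sqrt n}\sum_{i\in\mathcal K_l}(V_i^{(m)}-\hat\theta_m),\qquad \hat\Sigma=\sum_{l=1}^qD_lD_l^T,\qquad W=\sum_{l=1}^qe_lD_l .$$
The multipliers $e_l$ are independent copies of a variable $e$ with mean 0 and variance 1, independent of the data. We allow either $q\to\infty$ or a fixed $q>d$.

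The first confidence set is the ellipsoid
$$C_m^{\rm ell}=\{\theta:\ n(\hat\theta_m-\theta)^T\hat\Sigma^{-1}(\hat\theta_m-\theta)\le x_\alpha\},$$
taken to be empty if $\hat\Sigma$ is singular. When $q\to\infty$, $x_\alpha$ is the upper $\alpha$-quantile of $\chi^2_d$. For $d=1$ this is the bootstrap interval of [16], applied to a mean. When $q$ is fixed, $x_\alpha=qy_\alpha/(1-y_\alpha)$, where $y_\alpha$ is the upper $\alpha$-quantile of ${\rm Beta}(d/2,(q-d)/2)$. This is Hotelling's region for the block means, and Student's interval if $d=1$.

The second set, used when $q\to\infty$, is
$$C_m^{\rm boot}=\{\theta:\ \sqrt n\,\|\hat\theta_m-\theta\|\le\hat x_\alpha\},$$
where $\|\cdot\|$ is a norm and $\hat x_\alpha$ is the $(1-\alpha)$-quantile of $\|W\|$ given the data. The sup-norm gives simultaneous bands.

**Definition 1 (Guaranteed Coverage).** A procedure *guarantees coverage* $\pi$ if
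$$\big(\pi-P(\theta_{\hat m}\in C_{\hat m}\mid\mathcal F_n)\big)_+\xrightarrow{P}0 \tag{1}$$
for every array, model class and selection rule satisfying the standing conditions of Section 2.1.

This implies $\liminf P(\theta_{\hat m}\in C_{\hat m})\ge\pi$. Throughout, $0<\alpha<1/2$ and $|\cdot|$ is the Euclidean norm. The variables $N\sim N(0,I_d)$ and $\zeta,\zeta'\sim N(0,1)$ are independent of each other and of everything else. We write ${\rm quant}_\pi$ for the lower $\pi$-quantile.

### 1.2 Notions of Weak Dependence

We use the coefficients
$$\beta_r=\max_k\mathbb E\,d_{TV}\big(\mathcal L(Y_{k+r}^{2n}\mid\mathcal F_k),\mathcal L(Y_{k+r}^{2n})\big),\qquad \tau_r=\max_{k,I}\frac1{|I|}\,\mathbb E\,d_W\big(\mathcal L(Y_I\mid\mathcal F_k),\mathcal L(Y_I)\big).$$
Here $I$ ranges over nonempty subsets of $\{k+r,\dots,2n\}$, and $d_W$ is the Wasserstein distance for the metric $\sum_{i\in I}\|y_i-y_i'\|_\infty$, as in [9]. We write $d_{BL}$ for the bounded Lipschitz metric, whose test functions are 1-Lipschitz and bounded by 1.

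### 1.3 Related Work in Post-Selection Inference

The results we know for dependent sample splitting all make the leak negligible. This is done by stability in [16], and by a bound on an empirical process term in [3]. For split conformal prediction, [5] allows an arbitrary trained score, but ranks change little when a few observations are deleted. The coverage bound of [4] pays a total variation penalty for the leak, which does not vanish in our examples.

Splitting and projection give dimension-agnostic tests for independent data [15]. Time series versions appear in [12, 22]. For innovations with identity covariance, the change point test of [12] is justified either with a buffer or when $\sqrt{p_n}=o(n/\log n)$. Our results concern the regime in which the leak does not vanish and may diverge.

The closest precedent for our Gaussian comparisons is Kaplan and Liu [14]. They study a biased scalar estimator divided by its root mean squared error, and find numerically that coverage holds at levels above 91.7%. This is the case $d=1$ of Lemma A.2.

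The same constant, $2\Phi(-\sqrt3)$, governs the $t$-test under unequal variances [2, 13]. That theory concerns scalar scale mixtures and does not cover a shifted observation. Bounds for Hotelling's statistic under sign symmetry [10, 17] do apply to our Gaussian limit, but the tail bound of [17] loses a factor of about 4.46. Finally, the use of sign symmetry in Theorem 3(i) is borrowed from randomization tests [8].

## 2 Main Results

### 2.1 General Asymptotic Conditions

If $q\to\infty$, let $g=|\mathcal K_1|$. If $q$ is fixed, let $g=o(n)$ be any sequence for which the conditions below hold; the procedure does not use it. For invertible matrices $A_m$, put
$$X_i=\frac{A_m^{-1}(V_i^{(m)}-\theta_m)}{\sqrt n},\qquad c=\sum_{i\le g}X_i,\qquad B_l=\sum_{i\in\mathcal K_l,\ i>g}X_i,\qquad Z=\sum_lB_l .$$
We add a superscript $(m)$ when needed. Note that $B_1=0$ when $q\to\infty$.

The first two conditions say that the usual asymptotics hold for a model fixed in advance. Along every *deterministic* sequence $m_n\in\mathcal M_n$:

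- **A1.** $\sum_{g<i\le2g}X_i\xrightarrow{P}0$.
- **A2.** If $q$ is fixed, $(B_1,\dots,B_q)$ converges in law to independent $N(0,I/q)$ vectors. If $q\to\infty$, then $Z\rightsquigarrow N$, $\sum_lB_lB_l^T\xrightarrow{P}I$ and $\max_l|B_l|\xrightarrow{P}0$.

Appendix B derives these from moment and mixing assumptions. The *standing conditions* are A1, A2 and one of the following:

- **B.** $\beta_g\to0$.
- **T.** The maps $A_m^{-1}f_{m,i}$, $i>g$, are all $L_n$-Lipschitz, and $\sqrt n\,L_n\tau_g\to0$.

Nothing is assumed about $X_1,\dots,X_g$. For almost sure statements we add:

- **P.** The rows are initial segments of one sequence in a Polish space, such as $\mathbb R^{\mathbb N}$, whose $\beta$-mixing coefficients are $O(r^{-a})$. Also $g\ge n^\gamma$ for some $\gamma>1/(1+a)$.

It is convenient to collect the quantities in A2 into one vector $\xi$. For fixed $q$, let $\xi=(B_1,\dots,B_q)$. For $q\to\infty$, let $\xi=(Z,\rho)$, where
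$$\rho=\max_l|B_l|+\max_{|v|=1}\Big|\Big(\sum_l(v^TB_l)^2\Big)^{1/2}-1\Big| .$$
The norm $|\xi|_1$ is the sum of the Euclidean norms of the components. Condition A2 says that $\xi$ converges in law, and we call the limit law $Q$.

### 2.2 Boundary Theorem

The leak $c^{(\hat m)}$ is $\mathcal F_{n+g}$-measurable. The next result says that, given this $\sigma$-field, everything else behaves as if no selection had taken place.

**Theorem 1 (Boundary Theorem).** *Let $\delta_n=d_{BL}(\mathcal L(\xi^{(\hat m)}\mid\mathcal F_{n+g}),Q)$. Under the standing conditions, $\mathbb E[\delta_n\mid\mathcal F_n]\to0$ in probability. If P also holds, the convergence is almost sure.*

*Proof.* Obtain $\xi'$ from $\xi$ by deleting the terms with $i\le2g$ and, when $q\to\infty$, replacing $\rho$ by 0. Since A1 and A2 hold along every sequence of models,
$$\epsilon_n=\sup_m\Big\{\mathbb E\big[|\xi^{(m)}-\xi'^{(m)}|_1\wedge2\big]+d_{BL}(\mathcal L(\xi'^{(m)}),Q)\Big\}\to0 .$$

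Let $\Delta_k$ be the total variation distance between $\mathcal L(Y_{k+g+1}^{2n}\mid\mathcal F_k)$ and $\mathcal L(Y_{k+g+1}^{2n})$. Under T, replace it by its minimum with $L_nn^{-1/2}d_W$ between the same laws. Then $\Delta_k\le1$, and $\mathbb E\Delta_k$ is at most $\beta_g$ under B and at most $\sqrt nL_n\tau_g$ under T.

For fixed $m$, $\xi$ is a function of $Y_{n+g+1}^{2n}$ and $\xi'$ is a function of $Y_{n+2g+1}^{2n}$. Under T both are $3L_nn^{-1/2}$-Lipschitz. Now
$$\delta_n\le\mathbb E\big[|\xi^{(\hat m)}-\xi'^{(\hat m)}|_1\wedge2\mid\mathcal F_{n+g}\big]+d_{BL}\big(\mathcal L(\xi'^{(\hat m)}\mid\mathcal F_{n+g}),Q\big).$$
Given either $\mathcal F_n$ or $\mathcal F_{n+g}$, the model $\hat m$ is a constant. Conditioning on $\mathcal F_n$ therefore gives
$$\mathbb E[\delta_n\mid\mathcal F_n]\le\epsilon_n+6\Delta_n+6\,\mathbb E[\Delta_{n+g}\mid\mathcal F_n], \tag{2}$$
which proves the first claim.

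Assume P, and let $\Delta_{k,l}=d_{TV}(\mathcal L(Y_l^\infty\mid\mathcal F_k),\mathcal L(Y_l^\infty))$. This is a submartingale in $k$ and is nonincreasing in $l$. Put $s_j=\lfloor2^{j\gamma}/2\rfloor$. If $2^j\le n<2^{j+1}$ and $k\in\{n,n+g\}$ lies in $((i-1)s_j,is_j]$, then $\Delta_k\le\Delta_{k,(i+1)s_j}$.

Apply Doob's inequality on each of these $O(2^j/s_j)$ intervals. For every $\epsilon>0$,
$$P\Big(\max_{2^j\le n<2^{j+1}}(\Delta_n\vee\Delta_{n+g})>\epsilon\Big)=O\big(2^js_j^{-1-a}\big),$$
which is summable in $j$. Hence $\Delta_n$ and $\Delta_{n+g}$ tend to 0 almost surely. A bounded sequence that tends to 0 almost surely still does so after conditioning on an increasing filtration [7, Theorem 2]. The second claim now follows from (2). ∎

**Corollary 1 (Reduction to a Deterministic Leak).** *Suppose that $\theta_m\in C_m$ whenever $\xi^{(m)}$ lies in a set $E_n(c^{(m)},m)$. Suppose also that*
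$$\liminf Q_n(E_n(c_n,m_n))\ge\pi$$
*for all deterministic sequences $c_n$, $m_n$ and all laws $Q_n\rightsquigarrow Q$. Then (1) holds under the standing conditions. It holds almost surely if P is added.*

*Proof.* Fix $\epsilon>0$. By a subsequence argument, there is $\delta>0$ such that, for all large $n$, we have $Q'(E_n(c,m))\ge\pi-\epsilon$ for all $c$, $m$ and all $Q'$ with $d_{BL}(Q',Q)\le\delta$. Condition on $\mathcal F_{n+g}$ and then on $\mathcal F_n$. The conditional coverage is at least $\pi-\epsilon-\mathbb E[\delta_n\mid\mathcal F_n]/\delta$. ∎

Every positive result below is proved through Corollary 1, so each holds almost surely under P. We next give two examples. The first shows that a leak arises from an ordinary selection rule.

**Example 1 (Projection on an Estimated Direction).** Let $Y_i=(G_i+G_{i+1})/2$ with $G_i$ independent $N(0,I_p)$. The models are unit vectors $m$, with $f_{m,i}(y)=m^Ty$ and $\theta_m=0$. Every fixed $m$ gives the same moving average, with long-run variance 1, so the standing conditions hold.

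Let $\hat m$ be the direction of $\sum_{i\le n}Y_i$, and let $p\to\infty$. This sum has norm $\sqrt{np}\,(1+o_P(1))$, and its inner product with $G_{n+1}$ is $p/2+O_P(\sqrt{np})$. Hence
$$\sqrt n\,\hat\theta_{\hat m}=\frac{\sqrt p}{4n}(1+o_P(1))+\zeta_n,\qquad \zeta_n\rightsquigarrow N(0,1).$$
Sample splitting validity in the sense of [16] fails when $p\asymp n^2$. If $p/n^2\to\infty$, the interval that uses the true long-run variance has coverage tending to 0.

**Example 2 (Every Leak Occurs).** Let $Y_i=(G_i,G_{i+1})$ with $G_i$ as above and $p=n^2$. Fix an invertible $d\times d$ matrix $A$. The models are $p\times d$ matrices $m$ with orthonormal columns, with $V_i^{(m)}=Am^TG_{n+i}$, $\theta_m=0$ and $A_m=A$. The standing conditions hold because $\beta_2=0$.

Fix $c\in\mathbb R^d$. The first half reveals $G_{n+1}$, and $|G_{n+1}|\ge\sqrt n|c|$ with probability tending to 1. On that event choose $\hat m$ with $\hat m^TG_{n+1}=\sqrt n\,c$. Given $\mathcal F_n$, we then have $X_1=c$, while $X_2,\dots,X_n$ are independent $N(0,I/n)$.

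### 2.3 Validity of Intervals and Ellipsoids

From here on we multiply $D_l$ and $\sqrt n(\hat\theta_m-\theta_m)$ by $A_m^{-1}$. The second vector becomes $S=c+Z$. The statistic $T=S^T\hat\Sigma^{-1}S$ is unchanged, and the norm in $C^{\rm boot}$ is replaced by another norm.

For $q\to\infty$, put
$$w=b/n,\qquad \eta=2\rho+3\sqrt w\,(1+|Z|),\qquad \Gamma=\sum_{l\ge2}D_lD_l^T.$$
Note that $\eta\xrightarrow{P}0$ whenever $\xi\rightsquigarrow Q$. If $\eta<1$, then for every value of $c$,
$$\hat\Sigma\succeq(1-\eta)(I+cc^T),\qquad\Gamma\succeq(1-\eta)(I+wSS^T). \tag{3}$$

To see this, write $D_1=c-(g/n)S$ and $D_l=B_l-wS$ for $l\ge2$. The coefficients of $S$ have squares summing to at most $2w$. For a unit vector $v$, the triangle inequality in $\mathbb R^q$ gives
$$(v^T\hat\Sigma v)^{1/2}\ge\big[1-\rho-\sqrt{2w}(1+|Z|)\big]\big(1+(v^Tc)^2\big)^{1/2},$$
which yields the first bound. For the second, expand
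$$v^T\Gamma v\ge(1-\rho)^2-2w(v^TZ)(v^TS)+(1-2w)\,w\,(v^TS)^2,$$
and bound the middle term in absolute value by $\sqrt w|Z|(1+w(v^TS)^2)$.

**Theorem 2 (Sharp Threshold for Ellipsoids).** *The set $C^{\rm ell}$ guarantees coverage $1-\alpha$ if and only if*
$$x_\alpha\ge\frac{q(d+2)}{q-d+2}\quad(q\text{ fixed}),\qquad\qquad x_\alpha\ge d+2\quad(q\to\infty).$$
*It does so for all $d$, in both regimes and for all $q>d$, if and only if $\alpha\le2\Phi(-\sqrt3)=0.0832\ldots$*

*Proof.* For sufficiency we apply Corollary 1. Let $c_n$ be deterministic and let $\xi\rightsquigarrow Q$. Put $J_n=(I+c_nc_n^T)^{-1/2}$. Passing to a subsequence, we may assume that $J_n$ and $J_nc_n$ converge.

*Fixed $q$.* The hypothesis is equivalent to $y_\alpha\ge(d+2)/(q+4)$. Let $F_n$ be the $q\times d$ matrix with rows $c_n+B_1,B_2,\dots,B_q$. The statistic $T$ is unchanged if $F_n$ is replaced by $F_nJ_n$. The latter converges in law to a matrix $F$, and has the same limit when $\xi$ has law $Q$ exactly.

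Almost surely, the columns of $F$ and the vector $\mathbf 1$ are linearly independent. By continuity and the Sherman–Morrison formula, $T\rightsquigarrow qU/(1-U)$. Here $U$ is the squared length of the projection of $q^{-1/2}\mathbf 1$ on the column space of $F$.

We check that $U$ has no atom at $y_\alpha$. If $c_n$ converges, $U$ has a density. If $|c_n|\to\infty$, the column space is spanned by the first coordinate vector and $d-1$ independent Gaussian vectors, so
$$U\sim\tfrac1q+\big(1-\tfrac1q\big){\rm Beta}\big(\tfrac{d-1}2,\tfrac{q-d}2\big).$$
This has an atom only when $d=1$, and then the atom is at $1/q$. In that case $y_\alpha\ge3/(q+4)\ge1/q$. Equality throughout would force $q=2$ and $\alpha=1/2$, which is excluded.

In the notation of Lemma A.1, we conclude that
$$\lim P(T>x_\alpha)=\lim P(U_{\sqrt q\,c_n}>y_\alpha)\le\alpha .$$

*The case $q\to\infty$.* By (3), $T\le|J_n(c_n+Z)|^2/(1-\eta)$ when $\eta<1$. This bound has the same limit law as the variable $T_{c_n}$ of Lemma A.2. The limit is either some $T_c$ or $1+\chi^2_{d-1}$, so it has no atom at $x_\alpha\ge3$. Lemma A.2 gives $\limsup P(T>x_\alpha)\le\alpha$.

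*Necessity.* In Example 2, $T$ converges in law to $qU_{\sqrt qc}/(1-U_{\sqrt qc})$ for fixed $q$, and to $T_c$ for $q\to\infty$. Below the threshold, the two lemmas supply a $c$ for which the limiting coverage is less than $1-\alpha$.

The last assertion of the theorem follows from Lemma A.3. ∎

Thus the 95% bootstrap interval is valid in Example 1 for every $p$, although the interval based on the true variance is not. The 90% bootstrap interval falls just outside the theorem. Its failure is numerically tiny: the smallest Gaussian coverage over $c$ is $0.89995$ [14].

### 2.4 Bootstrap Bands and the Choice of Multiplier

Without a leak, all multipliers with mean 0 and variance 1 are equivalent to first order. With a leak, $e_1$ survives in the limit and its law matters.

**Theorem 3 (Multipliers).** *Let $q\to\infty$ and fix $\alpha\in(0,1/2)$.*

*(i) With Rademacher multipliers, $C^{\rm boot}$ guarantees coverage $1-\alpha$ for every $d$ and every norm.*

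*(ii) With any other multiplier law it does not, already for $d=2$ and the sup-norm.*

*(iii) With Gaussian multipliers and $\alpha<2\Phi(-1)$, the largest coverage guaranteed for all $d$ and all norms is*
$$\pi(\alpha)=\inf_{s\ge0}\Phi\big({\rm quant}_{1-\alpha}(\zeta+s|\zeta'|)-s\big).$$
*The value is the same if only sup-norms are allowed.*

Numerically, $\pi(0.05)\approx0.947$. The proof uses four standard facts.

- For a convex body $K$ and a nondegenerate Gaussian vector $G$, the function $t\mapsto\Phi^{-1}(P(G+t\in K))$ is concave (Ehrhard [11]).
- Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson [1]).
- Convergence in law to $N$ is uniform over convex sets [18].
- For independent centered vectors $U_l$ with total covariance $\Gamma$, the law of $\sum U_l$ is within $C_d\sum\mathbb E|\Gamma^{-1/2}U_l|^3$ of $N(0,\Gamma)$ on convex sets [6].

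*Proof.* (i) Work conditionally on the data, with $\eta$ small. All $O(\eta)$ terms have constants depending only on $d$. Multiplying $W$ by $e_1$ shows that $\|W\|$ has the law of $\|D_1+\sum_{l\ge2}e_lD_l\|$. By (3),
$$\max_{l\ge2}|\Gamma^{-1/2}D_l|=O(\eta),\qquad|\Gamma^{-1/2}(D_1-c)|=O(\eta).$$
Also $\sum_{l\ge2}|\Gamma^{-1/2}D_l|^2=d$. On convex sets we may therefore replace the sum by a $N(0,\Gamma)$ vector, and then $D_1$ by $c$, at a cost of $O(\eta)$. With $K=\{z:\|c+z\|\le\hat x_\alpha\}$ we obtain
$$P(\Gamma^{1/2}N\in K)\ge1-\alpha-O(\eta)>1/2 .$$

Write $\Gamma=(1-\eta)I+\Gamma_1$ with $\Gamma_1\succeq0$, and let $H(t)=\Phi^{-1}(P(\sqrt{1-\eta}\,N+t\in K))$. By concavity, $H(t)\le H(0)+v^Tt$ for some $v$. Averaging over $t\sim N(0,\Gamma_1)$ gives
$$P(\Gamma^{1/2}N\in K)\le\Phi\Big(H(0)\big/\sqrt{1+v^T\Gamma_1v}\Big).$$
The left side exceeds $1/2$, so $H(0)>0$ and the right side is at most $\Phi(H(0))$. Removing the factor $\sqrt{1-\eta}$ costs $O(\eta)$ in total variation. Hence $P(N\in K)\ge1-\alpha-O(\eta)$.

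It follows that, for each $\epsilon>0$, coverage occurs whenever $\eta$ is small enough and
$$\|c+Z\|\le{\rm quant}_{1-\alpha-\epsilon}\|c+N\| .$$
This condition defines a convex set of $Z$ with standard Gaussian measure at least $1-\alpha-\epsilon$. Apply Corollary 1 and let $\epsilon\to0$.

(ii) In Example 2 we have $D_1\to c$, $\Gamma\to I$ and $\max_{l\ge2}|D_l|\to0$ in probability. By Lindeberg's theorem, the conditional law of $W$ converges to that of $ec+N$. The distribution function of $\|ec+N\|$ is continuous and strictly increasing on $(0,\infty)$, so the coverage tends to
$$P\big(\|c+N\|\le{\rm quant}_{1-\alpha}\|ec+N\|\big). \tag{4}$$

Let $A$ have rows $(1,\epsilon)$ and $(1,-\epsilon)$, so that $\|Az\|_\infty=|z_1|+\epsilon|z_2|$. Take $c=(0,s/\epsilon)$. As $\epsilon\to0$, (4) tends to
$$P\big(|\zeta|+s\le{\rm quant}_{1-\alpha}(|\zeta|+s|e|)\big). \tag{5}$$

Let $z={\rm quant}_{1-\alpha}|\zeta|$. The right derivative of $P(|\zeta|+s|e|\le z+s)$ at $s=0$ is $2\Phi'(z)(1-\mathbb E|e|)$. Since $\mathbb Ee^2=1$ and $\mathbb Ee=0$, this is positive unless $e$ is Rademacher. For small $s>0$ the quantile in (5) is then less than $z+s$, so (5) is less than $1-\alpha$.

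(iii) Here $W\sim N(0,\hat\Sigma)$ given the data. Fix $\epsilon>0$. By (3), Anderson's inequality and the same total variation bound as in (i), for small $\eta$ we have
$$\hat x_\alpha\ge x:={\rm quant}_{1-\alpha-\epsilon}\|\zeta'c+N\| .$$

The function $H(t)=\Phi^{-1}(P(\|tc+N\|\le x))$ is even and concave on $\mathbb R$. So $H(t)\le H(1)-s(|t|-1)$ for some $s\ge0$, and
$$1-\alpha-\epsilon\le\mathbb E\,\Phi(H(\zeta'))\le P\big(\zeta+s|\zeta'|\le H(1)+s\big).$$
Thus $P(\|c+N\|\le x)=\Phi(H(1))\ge\pi(\alpha+\epsilon)$, and Corollary 1 guarantees coverage $\pi(\alpha+\epsilon)$.

For $\alpha<2\Phi(-1)$ we have ${\rm quant}_{1-\alpha}|\zeta'|>1$. The argument of $\Phi$ in the definition of $\pi$ therefore tends to infinity with $s$, locally uniformly in $\alpha$. Hence $\pi$ is continuous there, and we may let $\epsilon\to0$.

For sharpness, use (4) with
$$\|z\|=\sqrt2\,|(z_1,\dots,z_{d-1})|+\epsilon|z_d|,\qquad c=(0,\dots,0,s/\epsilon).$$
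Let $\epsilon\to0$ and then $d\to\infty$. Since $\sqrt2(\chi_{d-1}-\sqrt{d-1})\rightsquigarrow\zeta$, the coverage tends to $\Phi({\rm quant}_{1-\alpha}(\zeta+s|\zeta'|)-s)$.

Finally, every norm on $\mathbb R^d$ is a limit of norms $\|Az\|_\infty$ with $A$ rectangular and injective. Appending arbitrarily small columns to $A$, and zeros to $c$, makes $A$ invertible and changes (4) arbitrarily little. So sup-norms approach the same infimum. ∎

### 2.5 Sample Splitting for Regression Coefficients

Let model $m$ specify a response $y_i$ and $d$ regressors $x_i$, all functions of $Y_{n+i}$. Suppose that its projection parameter $\beta_m$ satisfies $\mathbb E[x_i(y_i-x_i^T\beta_m)]=0$ for each $i$. This holds when the second moments of $(y_i,x_i)$ do not vary with $i$, and it does not require a correct linear model.

Let $\mathcal R_m$ be the set of $\beta$ for which 0 lies in the confidence set computed from the scores $x_i(y_i-x_i^T\beta)$.

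**Corollary 2 (Valid Inference for Projection Parameters).** *If the scores at $\beta_m$ satisfy the standing conditions with $\theta_m=0$, then the coverage guarantees of Theorems 2 and 3 hold for the event $\beta_{\hat m}\in\mathcal R_{\hat m}$.*

*Proof.* This event is $\{0\in C_{\hat m}\}$ for $V_i^{(m)}=x_i(y_i-x_i^T\beta_m)$. ∎

**Remark 1.** Inversion cannot be replaced by sandwich standard errors. In Example 2, take $p=n^3$ and $A=I_2$, regress the second coordinate on the first, and arrange $(x_1,y_1)=(n,n)$. The target is 0, but the least squares slope tends to 1. The fitted scores have absolute values summing to $O_P(n)$, while $\sum x_i^2\ge n^2$. The block sandwich standard error therefore tends to 0, and so does the coverage.

## 3 Discussion

Deletion stability and a finite model class serve to control the law of the selected estimator. Two-sided block confidence sets need neither, provided that the level or the multiplier is chosen as in Theorems 2 and 3. Under condition P the guarantee also holds along almost every path of the selection half, which the arguments of [16] do not provide.

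A buffer is still useful. When $q\to\infty$, discarding the first block removes the leak, and this shortens the confidence set if the leak is large. However, no buffer of length $o(n)$ chosen in advance removes the leak for every array with dependence range $o(n)$. One need only let $Y_i$ in Example 2 look further ahead than the buffer. With $q$ fixed, Theorem 2 covers all such arrays satisfying A1 and A2, without knowledge of the range and without discarding data.

We have not treated one-sided intervals, drifting means or growing $d$. We also have not treated the weaker $\theta$-dependence used for the bootstrap in [16], since (2) needs a distance between conditional laws that is uniform over models.

## Appendices

### A Gaussian Comparison Inequalities

Notation in this appendix is local. Let $q>d\ge1$ and let $\Xi$ be a $q\times d$ matrix of independent standard normals. Let $u$ be the first coordinate vector of $\mathbb R^q$, and let $a=q^{-1/2}\mathbf 1$. Write $\Pi$ for the orthogonal projection on the column space of $\Xi+uc^T$, and put $U_c=|\Pi a|^2$. Then $U_0\sim{\rm Beta}(d/2,(q-d)/2)$.

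**Lemma A.1 (Hotelling's Statistic with One Shifted Observation).** *Let $0<y<1$. If $y\ge(d+2)/(q+4)$, then $P(U_c>y)$ is nonincreasing in $|c|$. Otherwise $P(U_c>y)>P(U_0>y)$ for all small $c\ne0$.*

*Proof.* Put $\nu=q-1$ and $\delta=(d-1)/2$. We write $(x)_i$ for the rising factorial, and read ${\rm Beta}(\cdot,0)$ as the constant 1.

*Step 1: a Poisson mixture.* By rotation, assume that $c$ lies along the first axis. Under $c=0$, the first column of $\Xi$ is a $\chi_q$ variable times a unit vector $v$. The $\chi_q$ variable is independent of $(v,\Pi)$, and given $\Pi$, the vector $v$ is uniform on the unit sphere of the range of $\Pi$.

Expand the likelihood ratio $\exp(u^T\Xi c-|c|^2/2)$ in powers of $u^T\Xi c$ and condition on $\Pi$. The odd terms vanish, and $\mathbb E[(u^Tv)^{2j}\mid\Pi]$ is proportional to $H^j$, where $H=|\Pi u|^2$. With expectations taken under $c=0$, this gives
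$$P(U_c>y)=\sum_{j\ge0}e^{-|c|^2/2}\frac{(|c|^2/2)^j}{j!}R_j,\qquad R_j=\frac{\mathbb E[H^j;\,U_0>y]}{\mathbb EH^j}. \tag{6}$$

*Step 2: differences of the $R_j$.* The law of $(U_0,H)$ is unchanged if we fix $\Pi$ and rotate the pair $(a,u)$ uniformly. Conditional expectation given $a$ is then a spherical averaging operator, so it commutes with the Laplacian on $S^{q-1}$.

On functions of $U=|\Pi a|^2$, that Laplacian is $4p^{-1}(U(1-U)pf')'$, where $p$ is the density of $U_0$. Since $\mathbb EH^j=(d/2)_j/(q/2)_j$, it sends $H^j/\mathbb EH^j$ to
$$4j\big(\tfrac q2+j-1\big)\Big(\frac{H^{j-1}}{\mathbb EH^{j-1}}-\frac{H^j}{\mathbb EH^j}\Big).$$
Put $m_j(y)=\mathbb E[H^j\mid U_0=y]/\mathbb EH^j$. Averaging and then integrating against $p$ over $(y,1)$, we obtain
$$j\big(\tfrac q2+j-1\big)(R_j-R_{j-1})=y(1-y)\,p(y)\,m_j'(y). \tag{7}$$

*Step 3: a formula for $m_j'$.* Write $u=q^{-1/2}(a+\sqrt\nu\,\omega)$, with $\omega$ uniform on the unit sphere of $a^\perp$. A coordinate of $\omega$ has $2l$-th moment $(1/2)_l/(\nu/2)_l$. For fixed $a$ and $v$ with $t=(a^Tv)^2$, the binomial theorem shows that $\mathbb E(u^Tv)^{2j}$ is a positive constant times
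$$\mu(t)=\sum_{i+l=j}\frac{\nu^{-i}\,t^i(1-t)^l}{i!\,l!\,(1/2)_i(\nu/2)_l}.$$
Given $U_0=y$, we have $t=y\Theta$ with $\Theta\sim{\rm Beta}(1/2,\delta)$. So $m_j(y)\propto\mathbb E\mu(y\Theta)$, which is a polynomial, and $m_j'(y)\propto\mathbb E[\Theta\mu'(y\Theta)]$. Differentiating and collecting terms gives
$$\mu'(t)=-\sum_{i+l=j-1}\frac{\nu^{-i-1}\,t^i(1-t)^l}{i!\,l!\,(1/2)_{i+1}(\nu/2)_{l+1}}\,(\nu i-l).$$

We embed this sum in a family suited to induction. For integers $r,k\ge0$, let
$$A=\tfrac32+2r,\qquad A'=\tfrac\nu2+1+2r,\qquad t=y\Theta_r,\quad\Theta_r\sim{\rm Beta}(A,\delta).$$
For $0\le i\le k$, always with $l=k-i$, define
$$M_i=\mathbb E\,t^i(1-t)^l,\qquad\gamma_i=\frac{\nu^{-i}}{i!\,l!\,(A)_i(A')_l},\qquad w_i=\gamma_iM_i,$$
and put
$$\Psi(r,k)=\sum_iw_i\big[\nu i-l+2r(\nu-1)\big].$$
Weighting ${\rm Beta}(1/2,\delta)$ by $\Theta$ gives ${\rm Beta}(3/2,\delta)$. By (7), therefore, $R_j-R_{j-1}$ is a negative multiple of $\Psi(0,j-1)$.

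*Step 4: a recursion.* Let $\kappa=(1-y)/y$. For $l\ge1$,
$$(i+A)M_i=\big[l-1+\delta+\kappa(A+\delta+i)\big]M_{i+1}-\kappa(l-1)M_{i+2}, \tag{8}$$
where the last term is absent if $l=1$. For $\delta>0$, this follows by integrating the derivative of $t^{i+A}(1-t)^{l-1}(y-t)^\delta$ over $(0,y)$ and using $y-t=y(1-t-\kappa t)$. For $\delta=0$, it follows from $M_i=\kappa M_{i+1}$.

We also have
$$\nu(i+1)\gamma_{i+1}=\gamma_i\,\frac{l(l+A'-1)}{i+A}. \tag{9}$$
Shift the index in the terms $\nu iw_i$, and then apply (9) and (8):
$$\sum_iw_i(\nu i-l)=\sum_{i<k}\frac{\gamma_il}{i+A}\big[(l+A'-1)M_{i+1}-(i+A)M_i\big]=\lambda_rJ+\kappa J'. \tag{10}$$
Here
$$\lambda_r=A'-\delta-\kappa(A+\delta),\qquad J=\sum_{i<k}\frac{\gamma_il\,M_{i+1}}{i+A},\qquad J'=\sum_{i<k}\frac{\gamma_il}{i+A}\big[(l-1)M_{i+2}-iM_{i+1}\big].$$
A second index shift and (9) give
$$J'=\sum_{i\le k-2}\frac{\gamma_i\,l(l-1)M_{i+2}}{\nu(i+A)(i+A+1)}\big[\nu i-(l-2)+2(r+1)(\nu-1)\big].$$
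The factor in front of the bracket is a constant multiple of the weight $w_i$ for the parameters $(r+1,k-2)$. Thus $J'$ is a positive multiple of $\Psi(r+1,k-2)$ when $k\ge2$, and $J'=0$ when $k\le1$.

*Step 5: a bound on $J$.* We claim that $J\le2\sum w_i$ whenever $\sum w_i(\nu i-l)<0$.

If $d\ge2$, expand $1-t=(1-y)+y(1-\Theta_r)$ to get
$$M_i=y^i\sum_{s=0}^l\binom ls(1-y)^{l-s}y^s\frac{(A)_i(\delta)_s}{(A+\delta)_{i+s}}.$$
The quantity $lM_{i+1}/(i+A)$ is the same sum over $s\ge1$, with the $s$-th term multiplied by $s/(s-1+\delta)\le2$. This proves the claim for $d\ge2$.

If $d=1$, then (9) gives $J\le\sum w_i\,\nu i/(l+1)$. The law proportional to $w_i$ has mean $k\pi$ for some $\pi\in(0,1/q)$, by the hypothesis of the claim. Its ratio to the ${\rm Binomial}(k,\pi)$ law is log-concave in $i$, so this ratio exceeds 1 exactly on an interval. As the two means agree, convex functions have expectation at least as large under the binomial law. The function $i\mapsto i/(k-i+1)$ is convex, and its binomial expectation is at most $\pi/(1-\pi)<1/\nu$. Hence $J\le\sum w_i$.

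*Step 6: conclusion.* Suppose $y\ge(d+2)/(q+4)$, that is, $\kappa\le(q-d+2)/(d+2)$. Then
$$\lambda_r=\frac{q-d+2-\kappa(d+2)}2+2r(1-\kappa)\ge-2r\,\frac{q-2d}{d+2}\ge-r(\nu-1).$$
We prove $\Psi(r,k)\ge0$ for all $r$ by induction on $k$. This is clear if $\sum w_i(\nu i-l)\ge0$, which includes $k=0$. Otherwise $J'\ge0$, by the induction hypothesis or because $k=1$. Then (10) and Step 5 give
$$\sum w_i(\nu i-l)\ge-2r(\nu-1)\sum w_i,$$
as required. So $R_j$ is nonincreasing in $j$. Since Poisson laws increase stochastically with their mean, (6) gives the first assertion.

Suppose instead that $y<(d+2)/(q+4)$. Then $\Psi(0,0)=0$ and $\Psi(0,1)=\lambda_0J<0$, so $R_0=R_1<R_2$. By (6),
$$P(U_c>y)=R_0+(R_2-R_0)|c|^4/8+O(|c|^6),$$
which gives the second assertion. ∎

**Lemma A.2 (Many Blocks).** *Let $T_c=(N+c)^T(I+cc^T)^{-1}(N+c)$ and $x>0$. Then $P(T_c>x)\le P(\chi^2_d>x)$ for all $c$ if and only if $x\ge d+2$.*

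*Proof.* By the law of large numbers, $qU_{\sqrt qc}\rightsquigarrow T_c$ as $q\to\infty$. If $x\ge d+2$, apply Lemma A.1 with $y=x/q$ and pass to the limit.

For the converse, put $t=|c|^2/(1+|c|^2)$. Then $T_c$ has the law of $\chi^2_{d-1}+(\sqrt{1-t}\,\zeta+\sqrt t)^2$, whose Laplace transform is
$$L_t(s)=(1+2s)^{-(d-1)/2}\,(1+2s(1-t))^{-1/2}\exp\Big(-\frac{st}{1+2s(1-t)}\Big).$$
Differentiation gives $\partial_tL_t=-2ts^2\tilde L_t$, where $\tilde L_t(s)=L_t(s)(1+2s(1-t))^{-2}$ is the transform of a density $p_t$.

For $t\le1/2$, the characteristic function of $p_t$ is uniformly $O(|s|^{-5/2})$. So $p_t'(x)$ is bounded and jointly continuous in $(t,x)$. Inverting the transforms,
$$P(T_c>x)-P(\chi_d^2>x)=\int_0^t2t'\,p_{t'}'(x)\,dt'.$$
Now $p_0$ is the $\chi^2_{d+4}$ density, whose derivative is positive on $(0,d+2)$. For such $x$ the integral is positive when $t>0$ is small. ∎

**Lemma A.3 (The Critical Levels).** *Let $s_d=P(\chi_d^2>d+2)$ and $s_{d,q}=P(U_0>(d+2)/(q+4))$. All these numbers are at least $s_1=2\Phi(-\sqrt3)$.*

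*Proof.* Let $f$ be the $\chi^2_{d+2}$ density, which decreases beyond $d$. Then
$$s_{d+2}-s_d=2f(d+2)-\int_{d+2}^{d+4}f>0 .$$
Also $s_2=e^{-2}>s_1$, $s_3>0.17$ and $s_4=4e^{-3}>0.17$. This settles the $s_d$.

Next, with independent chi-squares,
$$s_{d,q}=P\Big(\frac{\chi^2_d}{d+2}>\frac{\chi^2_{q-d}}{q-d+2}\Big).$$
For $d\le2$ the survival function of $\chi^2_d$ is convex, so $s_{d,q}\ge s_d$ by Jensen's inequality. For $d\ge3$, the median of $\chi^2_{q-d}$ is below $q-d$, so $s_{d,q}\ge s_d/2>0.085>s_1$. ∎

### B Sufficient Conditions for A1 and A2

**Proposition B.1.** *Suppose that the following hold uniformly in $n$, $m$ and $i$:*

- *$\mathbb EV_i^{(m)}=\theta_m$, and $\mathbb E|V_i^{(m)}-\theta_m|^s$ is bounded for some $s>2$;*
- *$\beta_r=O(r^{-a})$ with $a>s/(s-2)$;*
- *the eigenvalues of $\Sigma_m={\rm Var}(\sqrt n\,\hat\theta_m)$ are bounded away from 0.*

*Take $A_m=\Sigma_m^{1/2}$. Then A1 and A2 hold when $q\to\infty$. They hold for fixed $q$ and every $g=o(n)$ if each sequence $(V_i^{(m)})_i$ is also second-order stationary.*

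*Proof.* Davydov's covariance inequality [20] gives $\|{\rm Cov}(X_i,X_j)\|\le\kappa_{|i-j|}/n$ for a fixed summable sequence $\kappa_r$. A sum of the $X_i$ over a set $I$ therefore has variance $O(|I|/n)$. This proves A1 and shows that ${\rm Var}(Z)\to I$. For fixed $q$, stationarity and summability give ${\rm Cov}(B_l,B_{l'})\to\mathbb 1(l=l')I/q$.

We use the following inequality of [21, Theorem 4.1]. For centered variables $U_i$ with strong mixing coefficients $O(r^{-a})$, if $2<p<s$ and $a\ge ps/(2(s-p))$, then
$$\mathbb E\Big|\sum_{i\le k}U_i\Big|^p\le Ck^{p/2}\max_i\|U_i\|_s^p .$$
Our assumption on $a$ permits some $p>2$.

Split the indices into stretches of length $\lfloor n^{3/4}\rfloor$ separated by gaps of length $\lfloor n^{1/2}\rfloor$. The gaps contribute vanishing variance, and the covariances between different stretches sum to $o(1)$. The joint law of the stretches is within $O(n^{1/4-a/2})$ of the product of their laws in total variation. Lyapunov's theorem and the Cramér–Wold device now give the normal limits in A2.

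Finally let $q\to\infty$. Since $\sum_l\mathbb E|B_l|^p=O(q^{1-p/2})$, we have $\max_l|B_l|\xrightarrow{P}0$. The entries of $qB_lB_l^T$ are bounded in $L^{p/2}$, hence uniformly integrable. After truncation at a fixed level, entries from nonadjacent blocks have covariance $O(\beta_b)$. Thus $\sum_l(B_lB_l^T-\mathbb EB_lB_l^T)\xrightarrow{P}0$. As in the variance lemmas of [16],
$$\Big\|\sum_l\mathbb EB_lB_l^T-{\rm Var}(Z)\Big\|=O\Big(\sum_r\min(1,r/b)\,\kappa_r\Big)\to0 .\qquad∎$$
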